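# A VISCOSITY ALGORITHM FOR A SYSTEM OF MONOTONE INCLUSION PROBLEMS AND COMMON FIXED POINT PROBLEM WITHOUT DEMICLOSEDNESS OR KNOWLEDGE OF THE DEMIMETRIC CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider common solutions, in a real Hilbert space, of finitely many monotone inclusions with Lipschitz continuous forward operators and of fixed point problems for generalized demimetric mappings $T^{(1)},\dots,T^{(m)}$. The strong convergence theorem of Eslamian and Kamandi requires each $I-T^{(i)}$ to be demiclosed at zero, and their algorithm uses the sign and a bound of each demimetric constant. We obtain strong convergence to the same solution with no information on these constants, when each $I-T^{(i)}$ is only closed at zero in norm. This covers all continuous generalized demimetric mappings. The method adds one projection onto a half-space per iteration and finitely many restarts, and its memory may grow arbitrarily slowly. The original algorithm can fail under the weaker hypothesis, and without closedness no deterministic method always converges. For the fixed point problem in infinite dimension, with constants $\pm1$ of which $k$ are unknown and a solution of norm at most $R$, we also prove that the optimal number of deterministic queries for residual $\varepsilon$ is asymptotic to $2^{\min\{k,m-1\}}R^2/\varepsilon^2$ as $\varepsilon\to0$.

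*2020 Mathematics Subject Classification.* Primary: 47H05, 47H10; Secondary: 47J25, 90C60.

*Key words and phrases.* Inclusion problem, generalized demimetric mappings, demiclosedness, viscosity algorithm, oracle complexity.

## 1. Introduction

Many models in optimization, signal recovery and treatment planning ask for one point that meets several requirements at once. Some requirements are naturally written as inclusions and others as fixed point equations. This motivates methods that treat each requirement separately and need little information about it.

Let $\mathcal H$ be a real Hilbert space, let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone and let $A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. The monotone inclusion problem reads
$$\text{find } x^*\in\mathcal H \text{ with } 0\in(A+B)x^*. \tag{1}$$
The forward-backward method [10] need not converge under these assumptions. Tseng [20] corrected it by a second forward step:
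$$u_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=u_n+\lambda_n(Ax_n-Au_n). \tag{2}$$
For suitable step sizes, (2) converges weakly. Gibali and Thong [7] obtained strong convergence by combining it with Moudafi's viscosity method [14], using step sizes that do not require the Lipschitz constant. Inertial terms, which go back to Polyak [17], are often added to such schemes.

For a mapping $T:\mathcal H\to\mathcal H$, write $\operatorname{Fix}(T)=\{x:Tx=x\}$. The following class is due to Kawasaki and Takahashi [8].

**Definition 1.1.** Let $\zeta\neq0$. A mapping $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is *$\zeta$-generalized demimetric* if
$$\zeta\langle x-q,x-Tx\rangle\ge\|x-Tx\|^2,\qquad\forall x\in\mathcal H,\ q\in\operatorname{Fix}(T).$$

Given pairs $A^{(i)},B^{(i)}$ as in (1) and $\zeta^{(i)}$-generalized demimetric mappings $T^{(i)}$, Eslamian and Kamandi [6] studied the problem
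$$\text{find } x^*\in\Omega:=\bigcap_{i=1}^m\Big(\operatorname{Fix}(T^{(i)})\cap(A^{(i)}+B^{(i)})^{-1}(0)\Big). \tag{3}$$
They apply step (2) for each pair at an inertial point, obtain points $v_n^{(i)}$, and set
$$z_n=\sum_{i=1}^ma^{(i)}\Big(v_n^{(i)}-\operatorname{sgn}(\zeta^{(i)})\,\theta_n^{(i)}(I-T^{(i)})v_n^{(i)}\Big),\qquad x_{n+1}=\xi_nf(z_n)+(1-\xi_n)z_n. \tag{4}$$
Here $f$ is a contraction and $\theta_n^{(i)}$ stays in a compact subinterval of $(0,2/|\zeta^{(i)}|)$. By [6, Theorem 3.1], if $\Omega\ne\emptyset$ and every $I-T^{(i)}$ is demiclosed at zero, then $x_n$ converges strongly to the point $x^*=P_\Omega f(x^*)$.

This theorem has two restrictions. The first is demiclosedness, which is customary for viscosity methods (see [13]) but fails for some Lipschitz continuous demimetric mappings and some subgradient projectors. The second is that (4) needs the sign and a bound of every $\zeta^{(i)}$. Passing from $T$ to $2I-T$ changes $\zeta$ into $-\zeta$, so negative constants pose a new problem only when the signs are not given.

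Related results treat pseudomonotone operators [21] and infinite families of demimetric mappings [2]. For mappings that are only closed, the closest results known to us use the shrinking projection method [19]; see Qin, Cho and Kang [18]. That method projects a fixed anchor onto the intersection of all half-spaces generated so far, and it needs the constants $\zeta^{(i)}$ to form these half-spaces.

In this paper we remove both restrictions. Theorem 3.1 gives strong convergence to the same point $x^*$ when each $I-T^{(i)}$ is only closed at zero and nothing is known about the $\zeta^{(i)}$. The extra projection is onto a single half-space, taken from a list that may grow as slowly as desired. Unknown signs are handled by restarts. Theorem 3.2 determines their worst-case cost for deterministic methods in infinite dimension, including the leading constant, when $|\zeta^{(i)}|=1$. Section 4 contains applications. Section 5 shows that (4) can fail without demiclosedness and that closedness cannot be omitted.

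We use several classical ideas: aggregation of cuts [9, 15], projection onto a most violated half-space [1], exponential weights [11] and resisting oracles [16].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $t_+=\max\{t,0\}$. For a nonempty closed convex set $C$, the projection $P_Cx$ is the unique point of $C$ with $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $q\in C$. Consequently,
$$\|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2,\qquad\forall q\in C. \tag{5}$$
If $f$ is a contraction, that is, $b$-Lipschitz continuous with $b\in[0,1)$, then $P_Cf$ has a unique fixed point.

**Definition 2.1.** Let $T:\mathcal H\to\mathcal H$. The mapping $I-T$ is called

- *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$;
- *closed at zero* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Closedness at zero follows from demiclosedness, and also from continuity of $T$.

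Let $\varphi:\mathcal H\to\mathbb R$ be continuous and convex with $\{\varphi\le0\}\neq\emptyset$, and choose $s(x)\in\partial\varphi(x)$ for each $x$. The *subgradient projector* (see [3, 4]) is
$$T_\varphi x=x-\frac{\varphi(x)}{\|s(x)\|^2}s(x)\ \text{ if }\varphi(x)>0,\qquad T_\varphi x=x\ \text{ otherwise}.$$

**Lemma 2.2.** *The mapping $T_\varphi$ is $1$-generalized demimetric, $\operatorname{Fix}(T_\varphi)=\{\varphi\le0\}$, and $I-T_\varphi$ is closed at zero.*

*Proof.* If $\varphi(q)\le0<\varphi(x)$, then $\langle s(x),x-q\rangle\ge\varphi(x)$. This shows that $s(x)\ne0$ and gives the first two claims. The third follows from $\varphi(x)_+=\|s(x)\|\,\|x-T_\varphi x\|$, because $\varphi$ is locally Lipschitz continuous. □

**Example 1.** On $\ell^2$ take $\varphi(x)=x_1+\sum_{j\ge2}x_j^{2j}$, a continuous convex function of a well-known type (cf. [3]). At $e_1+e_j$, $j\geq2$, its value is $2$ and its only subgradient is $e_1+2je_j$. Hence $(I-T_\varphi)(e_1+e_j)\to0$. Since $e_1+e_j\rightharpoonup e_1$ and $\varphi(e_1)=1$, the mapping $I-T_\varphi$ is not demiclosed at zero.

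**Lemma 2.3.** [4] *A maximal monotone operator has a closed graph and a closed convex set of zeros. If $A,B$ are as in (1), then $A+B$ is maximal monotone.*

If $T$ is $\zeta$-generalized demimetric, then
$$\operatorname{Fix}(T)=\bigcap_{x\in\mathcal H}\{q:\zeta\langle x-q,x-Tx\rangle\ge\|x-Tx\|^2\},$$
as one sees by taking $x=q$. Thus $\Omega$ is closed and convex.

**Lemma 2.4.** (cf. [7, 20]) *Let $A,B$ be as in (1), $\lambda>0$, $u=(I+\lambda B)^{-1}(w-\lambda Aw)$ and $v=u+\lambda(Aw-Au)$. Then $(w-v)/\lambda\in(A+B)u$, and every zero $q$ of $A+B$ satisfies*
$$\|v-q\|^2\le\|w-q\|^2-\|w-u\|^2+\|v-u\|^2.$$

*Proof.* The inclusion follows from $(w-u)/\lambda-Aw\in Bu$. Monotonicity gives $2\langle w-v,u-q\rangle\ge0$, which is the stated inequality. □

## 3. Algorithm and convergence analysis

We first describe the iteration for a guessed vector of signs. Fix $x_0,x_1\in\mathcal H$, numbers $\gamma^{(i)}\in(0,1)$ and $\lambda_1^{(i)}>0$, and an arbitrary infinite set $J\subset\{1,2,\dots\}$. The other parameters satisfy:

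(i) $\{\xi_n\}\subset(0,1)$, $\xi_n\to0$ and $\Xi_n:=\sum_{l=1}^n\xi_l\to\infty$.

(ii) $a^{(i)}>0$ and $\sum_{i=1}^ma^{(i)}=1$.

(iii) $\theta_n^{(i)}>0$, $\xi_n/\theta_n^{(i)}\to0$ and $\limsup_n\theta_n^{(i)}\le\kappa^{(i)}$, where $0\le\kappa^{(i)}<2/|\zeta^{(i)}|$.

(iv) $\beta_n\ge0$ and $\beta_n/\xi_n\to0$.

The choice $\kappa^{(i)}=0$, $\theta_n^{(i)}=\sqrt{\xi_n}$ satisfies (iii) for every value of $\zeta^{(i)}$.

For $\sigma\in\{-1,1\}^m$, the **$\sigma$-run** keeps a finite list of sets, which initially contains only $\mathcal H$. For $n\geq1$, choose $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\beta_n$ and compute
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n^{(i)}=(I+\lambda_n^{(i)}B^{(i)})^{-1}(w_n-\lambda_n^{(i)}A^{(i)}w_n),\\
v_n^{(i)}=u_n^{(i)}+\lambda_n^{(i)}(A^{(i)}w_n-A^{(i)}u_n^{(i)}),\\
g_n^{(i)}=v_n^{(i)}-T^{(i)}v_n^{(i)},\\
z_n=\sum_{i=1}^ma^{(i)}\big(v_n^{(i)}-\sigma^{(i)}\theta_n^{(i)}g_n^{(i)}\big),\\
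t_n=\text{the projection of $z_n$ onto a listed set farthest from $z_n$},\\
x_{n+1}=\xi_nf(t_n)+(1-\xi_n)t_n.
\end{cases} \tag{6}$$
As in [6, 7], put
$$\lambda_{n+1}^{(i)}=\min\Big\{\lambda_n^{(i)},\frac{\gamma^{(i)}\|w_n-u_n^{(i)}\|}{\|A^{(i)}w_n-A^{(i)}u_n^{(i)}\|}\Big\}, \tag{7}$$
where a quotient with zero denominator is read as $+\infty$. Then set
$$\rho_n=\sum_{i=1}^ma^{(i)}\Big(\|v_n^{(i)}-u_n^{(i)}\|^2-\|w_n-u_n^{(i)}\|^2+\theta_n^{(i)}(\theta_n^{(i)}-\kappa^{(i)})\|g_n^{(i)}\|^2\Big)$$
and update the list by two rules. If $n\in J$, append
$$E_n=\Big\{q:\sum_{l=1}^n\big(\|z_l-q\|^2-\|w_l-q\|^2\big)\le\sum_{l=1}^n\rho_l\Big\}. \tag{8}$$
For each $i$ such that $n$ is the first index with $g_n^{(i)}\ne0$, append
$$F^{(i)}=\{q:\sigma^{(i)}\langle v_n^{(i)}-q,g_n^{(i)}\rangle\ge0\}. \tag{9}$$

The inequality in (8) is affine in $q$, so $E_n$ is a half-space, the whole space or empty. The run stops if an empty set is appended. The choice of $\alpha_n$ and the breaking of ties follow a fixed rule, so that $\sigma$ determines the run. We monitor the computable quantities
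$$D_n=\|z_n-t_n\|^2+\sum_{i=1}^ma^{(i)}\big(\|w_n-u_n^{(i)}\|^2+\theta_n^{(i)}\|g_n^{(i)}\|^2\big),\qquad M_n=\|t_n-x_1\|+\frac1{\Xi_n}\sum_{l=1}^nD_l.$$

**Algorithm 1.** For $K=1,2,4,\dots$, and for each $\sigma\in\{-1,1\}^m$ in turn, start the $\sigma$-run afresh. Abandon this trial and pass to the next one as soon as the run stops or $M_n>K$.

**Theorem 3.1.** *Let $\mathcal H$ be a real Hilbert space. For $i=1,\dots,m$, let $B^{(i)}$ be maximal monotone, let $A^{(i)}:\mathcal H\to\mathcal H$ be monotone and $L^{(i)}$-Lipschitz continuous, and let $T^{(i)}$ be $\zeta^{(i)}$-generalized demimetric with $I-T^{(i)}$ closed at zero. Let $f$ be a contraction with constant $b$, and assume (i)–(iv). When $\Omega\neq\emptyset$, let $x^*$ be the fixed point of $P_\Omega f$.*

*(a) If $\Omega\ne\emptyset$ and $\sigma^{(i)}=\operatorname{sgn}\zeta^{(i)}$ for all $i$, then the $\sigma$-run never stops and $x_n\to x^*$.*

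*(b) If $\Omega\ne\emptyset$, then Algorithm 1 abandons only finitely many trials, and its iterates converge strongly to $x^*$.*

*(c) If $\Omega=\emptyset$, then Algorithm 1 abandons every trial.*

*Proof.* **Step 1: Estimates for an arbitrary infinite run.** The sequence $\lambda_n^{(i)}$ is nonincreasing and at least $\min\{\lambda_1^{(i)},\gamma^{(i)}/L^{(i)}\}$, so it has a positive limit. By (7),
$$\|v_n^{(i)}-u_n^{(i)}\|\le\gamma^{(i)}\frac{\lambda_n^{(i)}}{\lambda_{n+1}^{(i)}}\|w_n-u_n^{(i)}\|.$$
Hence there is $\bar\gamma<1$ such that, for all large $n$,
$$\|v_n^{(i)}-u_n^{(i)}\|\le\bar\gamma\|w_n-u_n^{(i)}\|,\qquad \rho_n\le\max_i(\theta_n^{(i)}-\kappa^{(i)})_+\,D_n. \tag{10}$$

Suppose also that $\{t_n\}$ is bounded. Then so are $\{f(t_n)\}$, $\{x_n\}$ and $\{w_n\}$. For fixed $q\in\mathcal H$ we have
$$\begin{aligned}
\|x_{n+1}-q\|^2&=\|t_n-q\|^2+2\xi_n\langle f(t_n)-t_n,t_n-q\rangle+O(\xi_n^2),\\
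\langle f(t_n)-t_n,t_n-q\rangle&\le-(1-b)\|t_n-q\|^2+\langle f(q)-q,t_n-q\rangle,\\
\|w_n-q\|^2&=\|x_n-q\|^2+O(\beta_n).
\end{aligned}$$
With $\Delta_n(q)=\|t_n-q\|^2-\|w_n-q\|^2$, these give
$$\begin{aligned}\|x_{n+1}-q\|^2-\|x_n-q\|^2\le{}&\Delta_n(q)-2(1-b)\xi_n\|t_n-q\|^2\\&+2\xi_n\langle f(q)-q,t_n-q\rangle+o(\xi_n).\end{aligned} \tag{11}$$

**Step 2: Runs with correct signs.** Call a run *well oriented* if $\sigma^{(i)}\zeta^{(i)}>0$ for every $i$ for which some $g_n^{(i)}$ is nonzero. Consider such a run and assume that $\Omega\ne\emptyset$. We show that it never stops and that $\{M_n\}$ is bounded.

Let $q\in\Omega$. Then
$$\sigma^{(i)}\langle v_n^{(i)}-q,g_n^{(i)}\rangle\ge\|g_n^{(i)}\|^2/|\zeta^{(i)}|,$$
so $q$ belongs to every $F^{(i)}$. By convexity of $\|\cdot\|^2$ and Lemma 2.4,
$$\begin{aligned}\|z_n-q\|^2-\|w_n-q\|^2\le\sum_{i=1}^ma^{(i)}\Big(&\|v_n^{(i)}-u_n^{(i)}\|^2-\|w_n-u_n^{(i)}\|^2\\&+\theta_n^{(i)}\Big(\theta_n^{(i)}-\frac2{|\zeta^{(i)}|}\Big)\|g_n^{(i)}\|^2\Big)\le\rho_n.\end{aligned} \tag{12}$$
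Thus $q\in E_n$. Every listed set therefore contains $\Omega$, and the run never stops. By (5), (10), (iii) and the first inequality of (12), there is $c>0$ such that
$$\Delta_n(q)\le-cD_n\quad\text{for all large }n. \tag{13}$$
In particular, for large $n$ we have $\|t_n-q\|\le\|x_n-q\|+\beta_n$ and $\beta_n\le\xi_n$. Hence
$$\|x_{n+1}-q\|\le(1-(1-b)\xi_n)\|x_n-q\|+\xi_n(1+\|f(q)-q\|).$$
By induction $\{x_n\}$ is bounded, and then so is $\{t_n\}$. Inserting (13) in (11) and summing gives $\sum_{l\le n}D_l=O(\Xi_n)$. So $\{M_n\}$ is bounded.

In Steps 3–5 we consider any infinite run with $K:=\sup_nM_n<\infty$. We assume neither that it is well oriented nor that $\Omega\ne\emptyset$. Note that $\{t_n\}$ is bounded and
$$\sum_{l=1}^nD_l\le K\,\Xi_n,\qquad n\geq 1. \tag{14}$$

**Step 3: A candidate for the limit.** Let $C$ be the intersection of all sets ever listed in this run. Each such set $E$ satisfies, for large $n$,
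$$\operatorname{dist}(t_n,E)\le\|t_n-z_n\|+\operatorname{dist}(z_n,E)\le2\|z_n-t_n\|\le2\sqrt{D_n}.$$
Since $E$ is closed and convex, we conclude that
$$\text{if }n_j\to\infty\text{ and }D_{n_j}\to0,\text{ then all weak cluster points of }\{t_{n_j}\}\text{ lie in }C. \tag{15}$$
As $\Xi_n/n\to0$, (14) gives $\liminf_nD_n=0$. Hence $C\ne\emptyset$. Let $p$ be the fixed point of $P_Cf$.

Fix $\delta>0$. We claim that there is an integer $j$ such that
$$\langle f(p)-p,t_n-p\rangle\le\delta/4+jD_n,\qquad\forall n\ge j.$$
Otherwise, for each $j$ this fails at some $n_j\ge j$. The left side is bounded, so $D_{n_j}\to0$. By (15), some $\hat t\in C$ satisfies $\langle f(p)-p,\hat t-p\rangle\ge\delta/4$. This contradicts $p=P_Cf(p)$.

Since $\xi_n\to0$, the claim and (11) show that, for every $\delta>0$ and all large $n$,
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le\Delta_n(p)-2(1-b)\xi_n\|t_n-p\|^2+\delta(\xi_n+D_n). \tag{16}$$

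**Step 4: The point $p$ belongs to $\Omega$.** Since $p$ lies in every listed set, $\|t_l-p\|\le\|z_l-p\|$ for all $l$. For $n\in J$ we also have $p\in E_n$. Therefore
$$\sum_{l=1}^n\Delta_l(p)\le\sum_{l=1}^n\rho_l,\qquad n\in J.$$
By (10) and (iii), $\rho_l\le\delta D_l$ for large $l$. Summing (16) and using (14), we find a constant $C_\delta$ such that
$$2(1-b)\sum_{l=1}^n\xi_l\|t_l-p\|^2\le C_\delta+\delta(1+2K)\Xi_n,\qquad n\in J.$$

Put $r_l=D_l+\sum_ia^{(i)}\|g_l^{(i)}\|^2$. Then $\xi_lr_l\le(\xi_l+\max_i\xi_l/\theta_l^{(i)})D_l$, so $\sum_{l\le n}\xi_lr_l=o(\Xi_n)$ by (i), (iii) and (14). Since $\delta$ is arbitrary,
$$\frac1{\Xi_n}\sum_{l=1}^n\xi_l\big(\|t_l-p\|^2+r_l\big)\to0\quad\text{as }n\to\infty\text{ in }J.$$
Because $\Xi_n\to\infty$, there is a subsequence along which $t_l\to p$ in norm and $r_l\to0$.

Along this subsequence, $z_l-t_l$, $w_l-u_l^{(i)}$ and $g_l^{(i)}$ tend to zero. By (10) and (6), so do $w_l-v_l^{(i)}$ and $w_l-z_l$. Hence $u_l^{(i)}\to p$ and $v_l^{(i)}\to p$. Closedness at zero gives $T^{(i)}p=p$. Moreover, $(w_l-v_l^{(i)})/\lambda_l^{(i)}$ belongs to $(A^{(i)}+B^{(i)})u_l^{(i)}$ and tends to zero. By Lemma 2.3, $0\in(A^{(i)}+B^{(i)})p$. Thus $p\in\Omega$.

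**Step 5: The whole sequence converges to $x^*$.** Suppose that $F^{(i)}$ was appended at step $n$. Since $p\in\operatorname{Fix}(T^{(i)})\cap F^{(i)}$ and $g_n^{(i)}\neq0$,
$$\zeta^{(i)}\langle v_n^{(i)}-p,g_n^{(i)}\rangle>0\quad\text{and}\quad\sigma^{(i)}\langle v_n^{(i)}-p,g_n^{(i)}\rangle\ge0.$$
So the run is well oriented. By Step 2, $p\in\Omega\subset C$. Together with $p=P_Cf(p)$, this gives $p=P_\Omega f(p)$, that is, $p=x^*$.

Take $0<\delta<c$ and insert (13) in (16). Since $\|t_n-p\|^2=\|x_{n+1}-p\|^2+O(\xi_n)$, we get for large $n$
$$(1+2(1-b)\xi_n)\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\delta\xi_n.$$
Thus $s_n=\|x_n-p\|^2-\delta/(1-b)$ satisfies $s_{n+1}\le s_n/(1+2(1-b)\xi_n)$. By (i), $\limsup_ns_n\le0$. Letting $\delta\to0$ gives $x_n\to x^*$.

**Step 6: Conclusion.** Part (a) follows from Steps 2–5. A trial that is never abandoned is an infinite run with bounded $\{M_n\}$. By Steps 3–5, its existence implies that $\Omega\neq\emptyset$, and it converges to $x^*$. This proves (c).

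If $\Omega\ne\emptyset$, the run with the true signs has $K^*=\sup_nM_n<\infty$ by Step 2. A trial with these signs and $K\ge K^*$ is never abandoned. Only finitely many trials precede the first such trial, which proves (b). □

**Remark 1.** Theorem 3.1 improves [6, Theorem 3.1] in the following ways.

(i) Demiclosedness is weakened to closedness.

(ii) With $\kappa^{(i)}=0$, Algorithm 1 uses neither the sign nor the size of any $\zeta^{(i)}$.

(iii) Problem (3) is solvable exactly when the number of restarts is finite.

All parameter choices of [6] remain admissible, with $\kappa^{(i)}=\sup_n\theta_n^{(i)}$. An iteration of (6) uses the same number of operator and resolvent evaluations as (4). The sums in (8) require one running vector and one running scalar, and after $n$ steps the list holds at most $m+|J\cap[1,n]|$ half-spaces. Since $J$ is any infinite set, this bound may grow arbitrarily slowly.

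Algorithm 1 may try exponentially many sign vectors. We now show that an exponential worst-case cost is unavoidable, even if $A^{(i)}=B^{(i)}=0$ and the sizes of the constants are known.

Let $0\le k\le m$ and $0<\varepsilon\le R$. Consider all families in which $T^{(i)}$ is $\sigma^{(i)}$-generalized demimetric with $\sigma^{(i)}\in\{-1,1\}$, and which have a common fixed point of norm at most $R$. A method is given $R$, $\varepsilon$ and the signs $\sigma^{(i)}$ with $i>k$. A *query* at $x$ returns $T^{(1)}x,\dots,T^{(m)}x$, and it is *successful* if $\max_i\|x-T^{(i)}x\|<\varepsilon$. A deterministic method may choose each query as an arbitrary function of the earlier answers. Let $N^*$ be the least number of queries within which some such method succeeds on every family.

**Theorem 3.2.** *Let $\mathcal H$ be infinite dimensional, $\Lambda=R^2/\varepsilon^2$ and $\nu=\min\{k,m-1\}$. Then*
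$$2^\nu\big(\Lambda-8m^{3/2}\Lambda^{1/2}\big)\le N^*\le2^\nu\big(\Lambda+12\Lambda^{2/3}\big). \tag{17}$$
*The lower bound remains valid if all $T^{(i)}$ are required to be continuous with $I-T^{(i)}$ demiclosed at zero.*

*Proof.* By scaling, assume that $\varepsilon=1$ and $R^2=\Lambda\geq1$. Call $s\in\{-1,1\}^m$ *admissible* if it agrees with the given signs.

**Upper bound.** Let $p$ be a common fixed point with $\|p\|\le R$. To test a vector $s$, keep a point $q$ and a counter $\ell$, both initially zero. After an unsuccessful query at $x$, choose $i$ such that $g=x-T^{(i)}x$ has norm at least $1$. Put
$$e=s^{(i)}g/\|g\|,\qquad d=(1-\langle e,x-q\rangle)_+,$$
and replace $(q,\ell)$ by $(q-de,\ell+d^2)$. This projects $q$ onto $\{y:\langle e,x-y\rangle\ge1\}$. If $s$ is the true sign vector, this half-space contains $p$, so (5) gives $\ell\le\Lambda$ at all times.

An unsuccessful query at $x=q$ has $d=1$. Hence, within $\Lambda+1$ such queries, we either succeed or refute $s$. Testing the $2^k$ admissible vectors proves the upper bound when $k<m$.

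When $k=m$, we test $s$ and $-s$ together, with data $(q_+,\ell_+)$ and $(q_-,\ell_-)$ and the same index $i$ for both. Let $\eta=\Lambda^{-2/3}$ and $Q=\Lambda^{1/3}$. Put $W_\pm=\exp(-\eta\ell_\pm)$ if $\ell_\pm\le\Lambda+1$, and $W_\pm=0$ otherwise. If $W_+=W_->0$ before the $n$th query for this pair, break the tie by adding $2^{-n}$ to $\ell_+$. These additions total at most $1$, so a true sign vector keeps a positive weight. The pair is therefore refuted once $W:=W_++W_-=0$.

While $W>0$, query the point
$$x=\frac{W_+q_+-W_-q_-}{W_+-W_-},\qquad\text{so that}\qquad W_+(x-q_+)=W_-(x-q_-).$$
If the query is unsuccessful, then $d_+\ge1-\langle e,x-q_+\rangle$ and $d_-\ge1+\langle e,x-q_-\rangle$. Hence $W_+d_++W_-d_-\ge W$, and the Cauchy–Schwarz inequality gives
$$W_+d_+^2+W_-d_-^2\ge W. \tag{18}$$

Call the query *large* if $d_\pm^2>Q$ for a sign with positive weight. There are at most $2(\Lambda+1)/Q+2\le6\Lambda^{2/3}$ large queries. By convexity, $\exp(-\eta t)\le1-ct$ on $[0,Q]$, where
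$$c=\frac{1-\exp(-\eta Q)}Q\ge\frac\eta{1+\eta Q}.$$
By (18), each unsuccessful query that is not large multiplies $W$ by at most $1-c$. Also, $W$ starts at $2$, never increases, and is at least $\exp(-\eta(\Lambda+1))$ while positive. So, as long as $W>0$, the number of such queries is at most
$$\frac{\eta(\Lambda+1)+\log2}{c}\le(\Lambda+1+\Lambda^{2/3})(1+\Lambda^{-1/3})\le\Lambda+5\Lambda^{2/3}.$$
Counting the final query, each of the $2^{m-1}$ pairs takes at most $\Lambda+12\Lambda^{2/3}$ queries.

**Lower bound.** Fix a method and an integer $N$ with $1\le N\le2^\nu(\Lambda-8m^{3/2}\Lambda^{1/2})$. Then $\Lambda\ge64m^3$. We construct a family on which the first $N$ queries fail. Define $r,\mu,\tau>0$ by
$$r^2=4\sqrt{m\Lambda},\qquad\mu=1+4m^2/r^2\le2,\qquad\tau^2=1/(Nm).$$
Fix orthonormal vectors $b_1,\dots,b_m$, and write $b(s)=\sum_js^{(j)}b_j$.

A repeated query receives its earlier answer, so we may ignore repetitions. At a new query $x_n$, put $y_j=\langle x_n,b_j\rangle$ and choose an index $i=i_n$ minimizing $|y_i|$. Let $c_j=y_i/y_j$ if $y_j\neq0$, and $c_j=0$ otherwise. Then $|c_j|\le1$, and the vector
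$$h_n=mb_i-\sum_{j=1}^mc_jb_j$$
satisfies $\langle h_n,x_n\rangle=0$ and $\|h_n\|\le m$. Indeed, $h_n=mb_i$ if $y_i=0$. Otherwise $c_i=1$ and $c_jy_j=y_i$ for all $j$.

For every sign vector $s$,
$$s^{(i)}\langle h_n,b(s)\rangle=\sum_{j=1}^m\big(1-c_js^{(i)}s^{(j)}\big)\ge0. \tag{19}$$
This sum is at least $1$ unless all $y_j$ are nonzero and $s=\pm(\operatorname{sgn}y_j)_j$. In that case we call $n$ *exceptional* for $s$.

Choose orthonormal vectors $e_n^{(1)},\dots,e_n^{(m)}$ orthogonal to $x_n$, to all $b_j$ and to all earlier $e_l^{(j)}$. Answer $T^{(j)}x_n=x_n-g_n^{(j)}$, where
$$g_n^{(i)}=-\frac2rh_n-e_n^{(i)},\qquad g_n^{(j)}=-\tau e_n^{(j)}\quad(j\ne i).$$
Since $1\le\|g_n^{(i)}\|^2\le\mu$, the query is unsuccessful.

A query is exceptional for at most one admissible vector if $k<m$, and for at most two if $k=m$. So after $N$ queries there is an admissible $s$ whose set $\mathcal E$ of exceptional queries has $|\mathcal E|\le N/2^\nu$. Define
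$$p=r\,b(s)+\mu\sum_{n\in\mathcal E}s^{(i_n)}e_n^{(i_n)}+\tau\sum_n\sum_{j\ne i_n}s^{(j)}e_n^{(j)}.$$
Using $\mu^2\le1+12m^2/r^2$ and $|\mathcal E|\le\Lambda$, we get
$$\|p\|^2\le mr^2+|\mathcal E|+\frac{12m^2\Lambda}{r^2}+1\le|\mathcal E|+8m^{3/2}\Lambda^{1/2}\le\Lambda.$$
Moreover, for all $n$ and $j$,
$$s^{(j)}\langle x_n-p,g_n^{(j)}\rangle\ge\|g_n^{(j)}\|^2>0. \tag{20}$$
Indeed, for $j\ne i_n$ both sides equal $\tau^2$. For $j=i_n$, (19) shows that the left side is at least $2$ if $n\notin\mathcal E$, and at least $\mu$ if $n\in\mathcal E$.

It remains to extend the answers to mappings on $\mathcal H$. Fix $j$. Let $X$ be the finite set of query points, let $\psi(x)=\min\{1,\operatorname{dist}(x,X)\}$, and take any continuous $\tilde G:\mathcal H\to\mathcal H$ with $\tilde G(x_n)=g_n^{(j)}$. The set
$$U(x)=\{g:\|g\|^2\le s^{(j)}\langle x-p,g\rangle\}$$
is the closed ball with center $s^{(j)}(x-p)/2$ and radius $\|x-p\|/2$. Put
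$$G(x)=(1-\psi(x))P_{U(x)}\tilde G(x)+\psi(x)s^{(j)}(x-p).$$
Then $G$ is continuous, $G(x)\in U(x)$, and $G(x_n)=g_n^{(j)}$ by (20). Taking the inner product with $s^{(j)}(x-p)$ gives $\|G(x)\|\ge\psi(x)\|x-p\|$.

Since $G$ does not vanish on the finite set $X$, its only zero is $p$, and every sequence along which $G$ tends to zero converges to $p$. So $T^{(j)}=I-G$ is continuous and $s^{(j)}$-generalized demimetric, $\operatorname{Fix}(T^{(j)})=\{p\}$, and $I-T^{(j)}$ is demiclosed at zero. This family reproduces all the answers, and hence $N^*>N$. □

**Remark 2.** For fixed $m$ and $k$, (17) gives $N^*\sim2^{\min\{k,m-1\}}R^2/\varepsilon^2$ as $\varepsilon/R\to0$. Thus the unknown sign of a single mapping costs nothing to first order, while $m$ unknown signs cost the factor $2^{m-1}$. The upper bound is attained by the method in the proof, and we do not claim it for Algorithm 1.

## 4. Applications

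We specialize Theorem 3.1 to two problems that were also treated in [6].

### 4.1. Common solutions to variational inequality problems

For a nonempty closed convex set $C$, let
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

**Theorem 4.1.** *Let $A^{(i)}$, $T^{(i)}$, $f$ and the parameters be as in Theorem 3.1, and let the sets $C^{(i)}$ be nonempty, closed and convex. Suppose that*
$$\Omega=\bigcap_{i=1}^m\big(\operatorname{Fix}(T^{(i)})\cap VI(C^{(i)},A^{(i)})\big)\ne\emptyset.$$
*Then Algorithm 1, with $u_n^{(i)}=P_{C^{(i)}}(w_n-\lambda_n^{(i)}A^{(i)}w_n)$, converges strongly to the fixed point of $P_\Omega f$.*

*Proof.* Take for $B^{(i)}$ the normal cone operator of $C^{(i)}$. It is maximal monotone, its resolvent is $P_{C^{(i)}}$, and the zeros of $A^{(i)}+B^{(i)}$ form $VI(C^{(i)},A^{(i)})$; see [4]. □

### 4.2. The multiple-set split feasibility problem

Let $S^{(i)}:\mathcal H\to\mathcal K^{(i)}$ be bounded linear operators between real Hilbert spaces, and let $c^{(i)}:\mathcal K^{(i)}\to\mathbb R$ be continuous and convex. Consider
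$$\Omega=\{x\in\mathcal H:c^{(i)}(S^{(i)}x)\le0,\ i=1,\dots,m\}.$$
This includes the multiple-set split feasibility problem [5] for sets given as level sets.

**Theorem 4.2.** *Suppose that $\Omega\ne\emptyset$, that $f$ is a contraction and that (i), (ii), (iv) hold. Let $T^{(i)}$ be a subgradient projector of $c^{(i)}\circ S^{(i)}$. Then the run (6) with $A^{(i)}=B^{(i)}=0$ and $\sigma^{(i)}=\theta_n^{(i)}=\kappa^{(i)}=1$, in which $z_n=\sum_ia^{(i)}T^{(i)}w_n$, converges strongly to the fixed point of $P_\Omega f$.*

*Proof.* Combine Lemma 2.2 and Theorem 3.1(a). □

**Remark 3.** Subgradient methods for this problem usually assume that the subdifferentials are bounded on bounded sets; see [3, 12]. Theorem 4.2 does not. By Example 1, its mappings need not satisfy the hypotheses of [6, Theorem 3.1].

## 5. Examples

Example 5.1 shows that (4) must be modified if demiclosedness is dropped. Example 5.2 shows that closedness cannot be dropped as well.

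**Example 5.1.** Let $\{\xi_n\}\subset(0,1/9]$ be nonincreasing and satisfy (i), for instance $\xi_n=1/(n+8)$. We construct a Lipschitz continuous $\frac32$-generalized demimetric mapping for which (4) has no weak cluster point in $\Omega$.

Regard $\mathcal H=\mathbb R\times L^2([0,1];\mathbb C)$ as a real Hilbert space, and put $u=(1,0)$ and $\phi_t(s)=\exp(\mathrm ist)$. For $t\neq t'$ we have $\|\phi_t-\phi_{t'}\|^2=2-2\sin(t-t')/(t-t')$, so
$$\tfrac12\min\{1,|t-t'|\}\le\|\phi_t-\phi_{t'}\|\le|t-t'|.$$
Let $x_n=(\frac12,\frac14\phi_{\Xi_{n-1}})$, where $\Xi_0=0$. The open balls with centers $x_n$ and radii $\xi_n/16$ are pairwise disjoint. By the Riemann–Lebesgue lemma, $x_n\rightharpoonup u/2$, while $\|x_n-u/2\|=\frac14$. Hence $X=\{x_n:n\ge1\}$ is closed.

Put $h_n=u-x_n-(x_{n+1}-x_n)/\xi_n$. Then $\|h_n\|\le(\sqrt5+1)/4<1$. Since all $x_n$ have the same norm, $\langle h_n,x_n\rangle\ge\langle u-x_n,x_n\rangle=3/16$. Define
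$$G_1(x)=\frac{\min\{1,\operatorname{dist}(x,X)\}}{2\max\{1,\|x\|\}}\,x,\qquad G_2(x)=\sum_{n\geq1}\frac{(\xi_n-16\|x-x_n\|)_+}{1-\xi_n}\,h_n,$$
and let $T=I-G_1-G_2$. The mapping $G_1$ is a product of bounded Lipschitz mappings. The terms of $G_2$ are $18$-Lipschitz, and at most one is nonzero at any point. So $T$ is Lipschitz continuous.

Clearly $\langle G_1(x),x\rangle\ge2\|G_1(x)\|^2$. On the $n$th ball we have $\langle h_n,x\rangle\ge1/8$, and the coefficient of $h_n$ is at most $1/8$. Thus $\langle G_2(x),x\rangle\ge\|G_2(x)\|^2$ everywhere, and
$$\|x-Tx\|^2\le3\|G_1(x)\|^2+\tfrac32\|G_2(x)\|^2\le\tfrac32\langle x,x-Tx\rangle.$$
The only common zero of $G_1$ and $G_2$ is $0$. Therefore $\operatorname{Fix}(T)=\{0\}$ and $T$ is $\frac32$-generalized demimetric.

In (4) take $m=1$, $A=B=0$, $f\equiv u$, $\theta_n=1$ and no inertia. All hypotheses of [6, Theorem 3.1] hold except demiclosedness. Since
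$$\xi_nu+(1-\xi_n)Tx_n=x_n+\xi_n(u-x_n-h_n)=x_{n+1},$$
the iteration started at $x_1$ generates exactly $\{x_n\}$, which converges weakly to $u/2\notin\Omega$. By Theorem 3.1, Algorithm 1 converges strongly to $0$.

**Example 5.2.** Let $\mathcal H=\mathbb R^2$. For $p=(p_1,p_2)$ and $x=(x',x'')$, define $T_px=p$ if $x'=p_1$, and otherwise
$$x-T_px=\big(\operatorname{sgn}(x'-p_1)\,2^{\lfloor\log_2|x'-p_1|\rfloor},\,0\big).$$
Then $\operatorname{Fix}(T_p)=\{p\}$ and $T_p$ is $1$-generalized demimetric.

Consider any deterministic method that forms each iterate from finitely many evaluations of the mapping. There are only countably many residuals of the form $(\pm2^j,0)$, $j\in\mathbb Z$. So the method can query only countably many points as long as all its answers have this form. Choose $p_1$ different from the first coordinates of all these points. By induction, the method never queries the line $x'=p_1$, and its iterates do not depend on $p_2$. They therefore converge to $p$ for at most one value of $p_2$.

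**Remark 4.** By Example 5.2, no deterministic method solves (3) for all generalized demimetric mappings, even in the plane and with known constants. By Theorem 3.1, closedness at zero suffices in every real Hilbert space, even with unknown constants. Our proof needs $J$ to be infinite, and we leave open whether a bounded number of stored vectors can suffice.
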